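# A sharp variation condition on the step sizes of a viscosity splitting algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity algorithm that composes a nonexpansive mapping with a forward-backward step. The relaxation parameters stay below some $\bar\beta<1$ and may vanish, and the step sizes $r_n$ lie in a compact subinterval of the usual range. Assume that a common solution exists and that the composite mapping has weakly convergent orbits for one fixed step size. We prove that $\sum|r_{n+1}-r_n|^p<\infty$ guarantees strong convergence, for all such problems and all viscosity weights that tend to zero with divergent sum, if and only if $p\le2$. The same threshold governs weak convergence without viscosity. In finite dimensions, and for convex minimization, no variation condition is needed.

**Keywords:** zero point; fixed point; nonexpansive mapping; variable step size; quadratic variation

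## 1 Introduction; preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mapping $S:C\to C$ is nonexpansive, with fixed point set $F(S)$, and $f:C\to C$ is a contraction with constant $\beta<1$. The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad x,y\in C.$$
The operator $B$ is maximal monotone, with domain in $C$ and resolvents $J_r=(I+rB)^{-1}$. We assume that
$$\Omega=F(S)\cap(A+B)^{-1}(0)\neq\emptyset,$$
and we denote by $\bar x$ the unique point with $\bar x=\mathrm{Proj}_\Omega f(\bar x)$. For $0<r<2\alpha$ put $T_r=J_r(I-rA)$ and $U_r=ST_r$, and put $U_0=S$.

Splitting methods for the zeros of $A+B$ go back to Lions and Mercier [1] and Passty [2]. Strong convergence is commonly obtained by adding an anchor [3] or a viscosity term [4]. Zhang [5] studied the scheme
$$x_1\in C,\qquad y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)U_{r_n}y_n. \tag{1.1}$$
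Consider the restrictions

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(b) $0\le\beta_n\le\bar\beta<1$;

(c) $0<a\le r_n\le b<2\alpha$.

Theorem 2.4 of [5] gives $x_n\to\bar x$ under (a)-(c) when $S=I$. For general $S$, Theorem 2.1 of [5] also requires $\liminf\beta_n>0$ and $\sum|r_{n+1}-r_n|<\infty$. The removal of the latter condition is singled out in [5, Remark 2.5].

The arguments of Maingé [6], Saejung [7], and Aoyama and Kimura [8] need no variation condition when the iterated mappings form a strongly nonexpansive sequence. This is the case if $S$ is averaged or $\liminf\beta_n>0$. For general mappings, the classical results ask for bounded variation of both the mappings and the weights [9]. Sulaver [10] found sharp thresholds for a different effect, that of step sizes tending to zero.

When $\beta_n=0$, the scheme can fail even with a constant step size; see [11]. We therefore ask: *if the scheme works with a constant step size, how much may the step size vary before it stops working?* The relevant hypothesis on the data is

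**(W)** for some $r\in[0,2\alpha)$, the sequence $\{U_r^nx\}$ converges weakly for every $x\in C$.

This holds, for instance, if $S$ is asymptotically regular or a bilateral shift. It is necessary for the scheme to work with a constant step size under all of (a) and (b) (Corollary 2.2). We show that under (W) finite *quadratic* variation of $\{r_n\}$ suffices, and that the exponent $2$ cannot be increased.

The positive proof uses means and almost-orbits, as in nonlinear ergodic theory [12], together with the Blum-Hanson estimate [13, 14]. The counterexample contains a slowly drifting orbit in the spirit of [15-17]. Its main feature is a mechanism by which small oscillations of the step size bring that orbit back infinitely often.

We need five lemmas. As in [5], every sequence (1.1) is bounded, since induction gives $\|x_n-q\|\le\max\{\|x_1-q\|,\|f(q)-q\|/(1-\beta)\}$ for $q\in\Omega$.

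**Lemma 1.1** *Let $r,s\in(0,2\alpha)$, $x,y\in C$ and $c_r=\frac12\min\{1,2\alpha/r-1\}$. Then $F(U_r)=\Omega$ and*
$$\|T_rx-T_ry\|^2\le\|x-y\|^2-c_r\|(x-T_rx)-(y-T_ry)\|^2, \tag{1.2}$$
$$\|T_rx-T_sx\|\le r^{-1}|r-s|\,\|x-T_rx\|. \tag{1.3}$$

*Proof* These facts are standard. For (1.2), combine the firm nonexpansiveness of $J_r$ with
$$\|(I-rA)x-(I-rA)y\|^2\le\|x-y\|^2-(2\alpha/r-1)\|rAx-rAy\|^2.$$
The resolvent identity gives $T_rx=J_s\big(x-sAx+(1-s/r)(T_rx-x)\big)$, which implies (1.3). If $U_rx=x$, then (1.2) with $y\in\Omega$ gives $T_rx=x$, so $x\in\Omega$. □

**Lemma 1.2** *Let $U:C\to C$ be nonexpansive. If $w_n\in C$, $w_n\rightharpoonup w$ and $w_{n+1}-Uw_n\to0$, then $Uw=w$.*

*Proof* We have $\|w_{n+1}-w\|^2+\|w-Uw\|^2=\|w_{n+1}-Uw\|^2+o(1)\le\|w_n-w\|^2+o(1)$. If $Uw\neq w$, then $\|w_n-w\|^2\to-\infty$, which is impossible. □

Given $\{\alpha_n\}$, call an interval $I$ of integers *short* if $\sum_{n\in I}\alpha_n\le1$. Put $\gamma_n=(1-\beta_n)\alpha_n$.

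**Lemma 1.3** *Assume* (a) *and* (b). *Let $a_n\ge0$ be bounded, with $a_{n+1}\le(1-c\gamma_n)a_n+\gamma_nb_n$ for some $c>0$. If $a_n\not\to0$, then there are $\varepsilon>0$ and short intervals $I_i$ such that $\min I_i\to\infty$ and $\sum_{n\in I_i}\gamma_nb_n\ge\varepsilon$.*

*Proof* Suppose there are no such intervals. For large $n$, choose $m$ with $\frac12\le\sum_{m\le l<n}\alpha_l\le1$. Iterating the inequality gives
$$a_n\le e^{-c(1-\bar\beta)/2}a_m+\sum_{m\le l<n}P_l\gamma_lb_l,$$
where $P_l\in[0,1]$ is nondecreasing in $l$. By Abel summation, the last sum is at most $o(1)$. Hence $\limsup a_n=0$. □

Let $\mathcal L$ be the space of real sequences $\{a_n\}$ for which $\sum_{n\in I}|a_n|$ is bounded over all short intervals $I$. Let $\mathcal L^2$ consist of the sequences whose squares lie in $\mathcal L$. Both spaces are invariant under shifts. Moreover, $\mathcal L$ contains $\{\alpha_n\}$ and $\ell^1$, we have $\mathcal L\subset\mathcal L^2$, and the product of two members of $\mathcal L^2$ lies in $\mathcal L$.

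**Lemma 1.4** *Let $\{D_n\}$ be bounded and let $D_{n+1}\le D_n+a_n-a_n'$, where $\{a_n\}\in\mathcal L$ and $a_n'\ge0$. Then $\{a_n'\}$ and $\{D_{n+1}-D_n\}$ lie in $\mathcal L$.*

*Proof* The numbers $D_n-D_{n+1}+a_n\ge a'_n$ are nonnegative, and their sums over short intervals are bounded. □

**Lemma 1.5** *Assume* (b) *and* (c). *Let $\{w_n\}\subset C$ be bounded, with*
$$\sum\|w_{n+1}-\beta_nw_n-(1-\beta_n)U_{r_n}w_n\|<\infty.$$
*Let $u\in C$ and $q=\mathrm{Proj}_\Omega u$, and suppose that $\limsup\langle u-q,w_n-q\rangle>0$. Then there is $\{\alpha_n\}$ satisfying* (a) *such that no sequence* (1.1) *with $f\equiv u$ converges strongly to $q$.*

*Proof* Choose $n_1<n_2<\cdots$ with $\langle u-q,w_{n_j}-q\rangle\ge2\varepsilon>0$. Put $\alpha_{n_j}=1/(j+1)$, and put $\alpha_n=2^{-n}$ for all other $n$. Since $\sum\alpha_n^2<\infty$, convexity of $\|\cdot\|^2$ gives
$$\|x_{n+1}-w_{n+1}\|^2\le\|x_n-w_n\|^2+2\gamma_n\langle u-x_n,x_n-w_n\rangle+\epsilon_n,\qquad\sum|\epsilon_n|<\infty.$$
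If $x_n\to q$, then the inner product is at most $-\varepsilon$ at $n=n_j$ for large $j$. Summation gives $\|x_n-w_n\|^2\to-\infty$, a contradiction. □

## 2 Main results

We begin with the sufficiency of finite quadratic variation.

**Theorem 2.1** *Assume* (W), (a), (b), (c) *and*
$$\sum_{n=1}^\infty|r_{n+1}-r_n|^2<\infty. \tag{2.1}$$
*Then the sequence* (1.1) *converges strongly to $\bar x$.*

*Proof* Write $T_{(n)}=T_{r_n}$ and $U_{(n)}=U_{r_n}$. The letter $K$ denotes constants independent of $n$. Expanding $\|y_n-\bar x\|^2$ gives
$$\|x_{n+1}-\bar x\|^2\le\big(1-2(1-\beta)\gamma_n\big)\|x_n-\bar x\|^2+2\gamma_n\langle f(\bar x)-\bar x,x_n-\bar x\rangle+K\alpha_n^2. \tag{2.2}$$

Suppose that $x_n\not\to\bar x$, and take the intervals $I_i$ supplied by Lemma 1.3. On $I_i$, put $\pi_n=\gamma_n/\sum_{l\in I_i}\gamma_l$. The denominators are bounded away from zero, so $\max_{I_i}\pi_n\to0$. For a bounded real sequence, define
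$$\mathbf E\,a_n=\lim_i\sum_{n\in I_i}\pi_na_n,$$
where the limit is taken along a fixed free ultrafilter. By the Cauchy-Schwarz inequality, $\mathbf E|a_n|=0$ whenever $\{a_n\}\in\mathcal L^2$.

Define $\omega_m\in C$, for $m\ge0$, by $\langle\omega_m,y\rangle=\mathbf E\langle x_{n+m},y\rangle$ for all $y\in H$. The choice of the intervals gives $\langle f(\bar x)-\bar x,\omega_0-\bar x\rangle>0$. We shall reach a contradiction by proving that $\omega_0\in\Omega$.

*Step 1. Basic estimates.* For $q\in\Omega$, put $e_n(q)=\|x_n-q\|^2-\|U_{(n)}x_n-q\|^2$. By (1.2), $e_n(q)\ge c_b\|x_n-T_{(n)}x_n\|^2$. We have
$$x_{n+1}=\beta_nx_n+(1-\beta_n)U_{(n)}x_n+O(\alpha_n), \tag{2.3}$$
and therefore
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-(1-\beta_n)\big(e_n(q)+\beta_n\|x_n-U_{(n)}x_n\|^2\big)+K\alpha_n.$$
By Lemma 1.4, the three sequences
$$e_n(q),\qquad\beta_n\|x_n-U_{(n)}x_n\|^2,\qquad\|x_{n+1}-q\|^2-\|x_n-q\|^2$$
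lie in $\mathcal L$.

Put $u_n=x_{n+1}-U_{(n)}x_n$ and $d_n=\|x_{n+1}-x_n\|$. By (2.3), $\{\|u_n\|\}\in\mathcal L^2$ and $\{d_n\|u_n\|\}\in\mathcal L$. Using (1.3), we also obtain
$$\{\|x_n-T_rx_n\|\}\in\mathcal L^2\ \ (0<r<2\alpha),\qquad\{\|x_{n+1}-U_rx_n\|\}\in\mathcal L^2\ \ (0\le r<2\alpha). \tag{2.4}$$

*Step 2. Distances at a fixed lag.* Fix $\ell\ge1$ and put $D_n=\|x_{n+\ell}-x_n\|^2$. By (1.3),
$$\|U_{(n+\ell)}x_{n+\ell}-U_{(n)}x_n\|\le\sqrt{D_n}+a^{-1}|r_{n+\ell}-r_n|\,\|x_n-T_{(n)}x_n\|.$$
By (2.1), the last term is a product of two members of $\mathcal L^2$. Hence
$$\|U_{(n+\ell)}x_{n+\ell}-U_{(n)}x_n\|^2\le D_n+a_n,\qquad a_n\ge0,\quad\{a_n\}\in\mathcal L. \tag{2.5}$$
This is the only use of (2.1).

Taking squared norms in
$$(x_{n+\ell+1}-x_{n+1})-u_{n+\ell}=(U_{(n+\ell)}x_{n+\ell}-U_{(n)}x_n)-u_n$$
gives
$$D_{n+1}\le D_n+2\sqrt{D_n}\,\|u_n\|+2\sqrt{D_{n+1}}\,\|u_{n+\ell}\|+\tilde a_n,\qquad\{\tilde a_n\}\in\mathcal L.$$
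For $\ell=1$, both products lie in $\mathcal L$ by Step 1. Thus $\{d_{n+1}^2-d_n^2\}\in\mathcal L$ by Lemma 1.4, and so $\{d_{n+1}-d_n\}\in\mathcal L^2$. It follows that $\{d_{n+j}\|u_{n+k}\|\}_n\in\mathcal L$ for all $j,k\ge0$. Since $\sqrt{D_n}\le d_n+\dots+d_{n+\ell-1}$, both products lie in $\mathcal L$ for every $\ell$. Lemma 1.4 now gives $\{D_{n+1}-D_n\}\in\mathcal L$ for every $\ell$.

*Step 3. The sequence $\{\omega_m\}$ converges weakly to a point of $\Omega$.* Equip the bounded $H$-valued sequences with the semi-inner product $\mathbf E\langle v_n,v_n'\rangle$, and let $\mathcal H$ be the associated Hilbert space. It contains $H$ as the constant sequences. Let $\xi_m\in\mathcal H$ be the class of $\{x_{n+m}\}_n$. Its orthogonal projection onto $H$ is $\omega_m$. By Steps 1 and 2,
$$\|\xi_m-q\|\ \ (q\in\Omega)\quad\text{and}\quad\|\xi_{m+\ell}-\xi_m\|\quad\text{do not depend on }m. \tag{2.6}$$
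By (2.4), for $y\in C$ and the ranges of $r$ given there,
$$\|T_ry-\xi_m\|\le\|y-\xi_m\|,\qquad\|U_ry-\xi_{m+1}\|\le\|y-\xi_m\|. \tag{2.7}$$
The first inequality with $y=\omega_m$ gives $T_r\omega_m=\omega_m$. So $\omega_m$ lies in the closed convex set $(A+B)^{-1}(0)$.

Take $r$ as in (W), and put $h_m=\|\xi_m-\omega_m\|^2$. Iterating the second inequality from $y=\omega_m$ gives
$$\|U_r^k\omega_m-\omega_{m+k}\|^2\le h_m-h_{m+k}.$$
In particular, $h_m$ decreases to a limit $h_\infty$. By (W) and Lemma 1.2, $U_r^k\omega_m\rightharpoonup q_m\in F(U_r)$ as $k\to\infty$. Every weak cluster point $\omega$ of $\{\omega_m\}$ satisfies $\|\omega-q_m\|^2\le h_m-h_\infty$. Hence $\omega=\lim q_m$ is unique, and $\omega\in F(U_r)\cap(A+B)^{-1}(0)=\Omega$.

We translate the origin so that $\omega=0$. It remains to prove that $\omega_0=0$.

*Step 4. An isometric model.* By (2.6), there is a linear isometry $V$ of $\mathcal H_0=\overline{\mathrm{span}}\{\xi_m\}$ with $V\xi_m=\xi_{m+1}$. The closed subspace
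$$\mathcal N=\{\zeta\in\mathcal H_0:\langle\xi_m,\zeta\rangle\to0\}$$
is invariant under $V$ and $V^*$. Since $\omega_m\rightharpoonup0$, it contains the projection of $H$ onto $\mathcal H_0$. Let $\xi$ be the projection of $\xi_0$ onto $\mathcal N$. Then
$$\langle V^m\xi,y\rangle=\langle\omega_m,y\rangle\quad(y\in H),\qquad\langle V^m\xi,\xi\rangle\to0.$$

Consider a finite sum $\zeta=\sum g_mV^m\xi$ with $g_m\ge0$ and $\sum g_m\le1$. Expanding the square gives, for every $\ell$,
$$\|\zeta\|^2\le(2\ell+1)\|\xi\|^2\max_mg_m+\sup_{j>\ell}|\langle V^j\xi,\xi\rangle|. \tag{2.8}$$
Squaring the second inequality of (2.7), using $\|\xi_{m+1}\|=\|\xi_m\|$, and averaging over $m$ gives
$$2\langle x_n,\zeta\rangle-2\langle U_{(n)}x_n,V\zeta\rangle\le e_n(0). \tag{2.9}$$

*Step 5. Conclusion.* Fix $\lambda>0$, and let $i$ be so large that $\lambda\pi_n\le1$ on $I_i$. Starting from $\zeta_n=0$ at $n=\min I_i$, define
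$$\tilde\zeta_n=(1-\lambda\pi_n)\zeta_n+\lambda\pi_n\xi,\qquad\zeta_{n+1}=\beta_n\tilde\zeta_n+(1-\beta_n)V\tilde\zeta_n,\qquad n\in I_i.$$
These vectors have the form considered in Step 4. By induction, all their coefficients are at most $\lambda\max_{I_i}\pi_n/(1-\bar\beta)$. By (2.8), the largest of their norms, $\sigma_i$, tends to zero as $i\to\infty$.

From (2.3) and (2.9),
$$\langle x_n,\tilde\zeta_n\rangle-\langle x_{n+1},\zeta_{n+1}\rangle\le\tfrac12e_n(0)+\beta_n(1-\beta_n)\langle x_n-U_{(n)}x_n,\tilde\zeta_n-V\tilde\zeta_n\rangle+K\alpha_n.$$
Also, $\beta_n(1-\beta_n)\|\tilde\zeta_n-V\tilde\zeta_n\|^2=\|\tilde\zeta_n\|^2-\|\zeta_{n+1}\|^2$. Put $\Psi_n(\zeta)=\langle x_n,\zeta\rangle-\frac12\|\zeta\|^2$. Young's inequality gives
$$\Psi_n(\tilde\zeta_n)-\Psi_{n+1}(\zeta_{n+1})\le\tfrac12e_n(0)+\tfrac12\beta_n\|x_n-U_{(n)}x_n\|^2+K\alpha_n.$$
The right side is a member of $\mathcal L$ that does not depend on $\lambda$ or $i$. On the other hand,
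$$\Psi_n(\tilde\zeta_n)-\Psi_n(\zeta_n)=\lambda\pi_n\big(\langle x_n,\omega_0\rangle+O(\sigma_i)\big).$$
Summing over $I_i$ and passing to the limit, we obtain $\lambda\|\omega_0\|^2\le K$ with $K$ independent of $\lambda$. Hence $\omega_0=0\in\Omega$. □

**Corollary 2.2** *Assume* (W), (b), (c) *and* (2.1). *Then every sequence*
$$w_1\in C,\qquad w_{n+1}=\beta_nw_n+(1-\beta_n)U_{r_n}w_n \tag{2.10}$$
*converges weakly to a point of $\Omega$. In particular,* (W) *holds with every $r\in(0,2\alpha)$.*

*Conversely, suppose that for one constant step size and $\beta_n=0$, the scheme* (1.1) *converges strongly to $\bar x$ for all $f$ and all $\{\alpha_n\}$ satisfying* (a). *Then* (W) *holds.*

*Proof* The sequence (2.10) is Fejér monotone with respect to $\Omega$. Let $u$ be a weak cluster point of it. If $u\notin\Omega$, then Lemma 1.5 applies and contradicts Theorem 2.1. So all weak cluster points lie in $\Omega$, and Opial's lemma gives weak convergence. For the converse, argue in the same way with the stated hypothesis in place of Theorem 2.1. □

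Next we show that the exponent in (2.1) cannot be increased.

**Theorem 2.3** *There are a separable Hilbert space $H$, a nonexpansive mapping $S:H\to H$, a bounded skew-adjoint linear operator $B$, and step sizes $r_n\in[1,2]$ with*
$$\sum_{n=1}^\infty|r_n-1|^p<\infty\quad\text{for every }p>2,$$
*such that the following hold for $C=H$, $A=0$ and $\beta_n=0$.*

(i) *$\Omega=\{0\}$ and* (W) *holds.*

(ii) *Some sequence* (2.10) *does not converge weakly.*

(iii) *For some constant $f$ and some $\{\alpha_n\}$ satisfying* (a), *no sequence* (1.1) *converges weakly.*

*Proof* The space is built from *stores*, *clocks* and *buckets*. Oscillations of the step size move energy from a store into a clock. The clock discharges into the first bucket, and the buckets return the energy to the next store. With the constant step size $1$, the clocks can only lose energy.

*Step 1. The space.* Put $\delta_0=1$. For $j\ge1$, put $s_j=8(j+5)$, choose a multiple $m_j$ of $s_j!$ with $m_j\ge2^{j+2}/\delta_{j-1}$, and set
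$$N_j=m_j^{\,j+5},\quad L_j=m_jN_j,\quad\delta_j=4^{-j}L_j^{-2},\quad\eta_j=m_j^{-1}N_j^{-1/2},\quad\rho_j=(1-1/N_j)^{1/2}.$$
We omit the index $j$ when it is fixed.

The integers $q_i=1+im$, $1\le i\le s$, are pairwise coprime and satisfy $m<q_i\le2sm$. Let $E_j=\bigoplus_{i=1}^s\ell^2(\mathbb Z/q_i\mathbb Z)$, and let $R_j$ be the cyclic shift on each summand. Let $v_j$ be the unit vector whose entry at position $0$ of each summand is $s^{-1/2}$. Then $\langle R^nv,v\rangle=\#\{i:q_i\mid n\}/s$. Since $N^2=m^{s/4}$,
$$0\le\langle R^nv,v\rangle\le\tfrac14\qquad\text{for }0<|n|\le N^2. \tag{2.11}$$

Put
$$H=\bigoplus_{j\ge1}\big(\mathbb R\oplus E_j\oplus L^2(0,1)\big),$$
with elements $(t_j,y_j,g_j)_{j\ge1}$. Here $t_j$ is the store, $y_j$ the clock and $g_j$ the bucket. We call $(t_j,y_j)$ the $j$th *block*.

*Step 2. The operators.* Identify the plane $\Pi_j=\{(t,\sigma v_j)\}$ in the $j$th block with $\mathbb C$ by means of $t+\mathrm i\sigma$. On $\Pi_j$, let $B$ be multiplication by $-\mathrm i\eta_j$, and let $Q$ be the rotation through $-\arctan\eta_j$. On the orthogonal complement of these planes, put $B=0$ and $Q=I$. Then $QJ_r$ acts on $\Pi_j$ as multiplication by
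$$(1+r^2\eta_j^2)^{-1/2}\exp\big(\mathrm i(\arctan r\eta_j-\arctan\eta_j)\big). \tag{2.12}$$

We put $S=S_0Q$, where $S_0:(t_j,y_j,g_j)_j\mapsto(t_j^+,y_j^+,g_j^+)_j$ is defined in three stages.

1. Let $(t_j',y_j')$ be the projection of the $j$th block onto the half-space $K_j=\{(t,y):\langle y,v_j\rangle\le t/4\}$. Let $d_j$ be the distance from the block to $K_j$, and let $h_0\in L^2(0,1)$ be the constant function $(\sum_jd_j^2)^{1/2}$.

2. For $j\ge1$, let $h_j$ be the restriction of $g_j$ to $(0,\delta_j)$. Concatenate $g_j|_{(\delta_j,1)}$ with $h_{j-1}$. Let $G_j$ be the nonincreasing rearrangement of the absolute value of the result, defined on $(0,1-\delta_j+\delta_{j-1})$. Put $g_j^+=G_j|_{(0,1)}$, and let the *overflow* $o_j$ be the $L^2$ norm of the rest of $G_j$.

3. Put $y_j^+=\rho_jR_jy_j'$ and
$$t_j^+=\Big(\rho_j^2t_j'^{\,2}+N_{j-1}^{-1}\|(t_{j-1}',y_{j-1}')\|^2+o_{j-1}^2\Big)^{1/2}.$$
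The last two terms are omitted when $j=1$.

The mapping $S_0$ is a composition of direct sums of four kinds of maps: linear isometries, maps $x\mapsto\|x\|$, maps $x\mapsto(\mathrm{Proj}_Kx,x-\mathrm{Proj}_Kx)$ with $K$ a closed convex cone, and nonincreasing rearrangements of absolute values. Each is nonexpansive and preserves norms; for rearrangements, see [18, Chapter 3]. Hence $S_0$ and $S$ have these two properties.

*Step 3. Proof of* (i). Consider an orbit of $U_1=S_0QJ_1$. After one iteration, all $t_j$ are nonnegative and all $g_j$ are nonnegative and nonincreasing. By (2.12), $QJ_1$ multiplies each $\Pi_j$ by a number in $(0,1)$. So it preserves these properties and does not increase the norm of any clock or block.

If $t_j\ge0$ and $d_j>0$, then $\langle y_j,v_j\rangle\ge\sqrt{17}\,d_j/4$ and $y_j'=y_j-(4d_j/\sqrt{17})v_j$. This gives $\|y_j'\|^2\le\|y_j\|^2-d_j^2$. Thus $\sum_j\|y_j\|^2$ decreases by at least $\|h_0\|^2$ at each iteration, and so $h_0\to0$ along the orbit.

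Since $g_j$ is nonnegative and nonincreasing, $\|h_j\|^2\ge\delta_j\|g_j\|^2$. Therefore
$$\|g_j^+\|^2+o_j^2\le(1-\delta_j)\|g_j\|^2+\|h_{j-1}\|^2.$$
By induction on $j$, we get $g_j\to0$, $h_j\to0$ and $o_j\to0$. Similarly,
$$\|(t_j^+,y_j^+)\|^2\le\rho_j^2\|(t_j,y_j)\|^2+\|(t_{j-1},y_{j-1})\|^2+o_{j-1}^2,$$
so every block tends to zero. The orbit is bounded, and hence it converges weakly to $0$. Thus (W) holds and $\Omega=F(U_1)=\{0\}$.

*Step 4. Loading a clock.* Fix $j\ge2$. Put
$$c_l=\frac1{2N}\sum_{i:\,q_i\mid N-l}q_i\quad(0\le l\le N),\qquad z_n=\sum_{l=0}^{n'}c_lR^{n-l}v,\quad n'=\min\{n,N\}.$$
Note that $0\le c_l\le s^2m/N$. The entry of $z_n$ at position $k$ of the $i$th summand is
$$\frac1{2N\sqrt s}\sum_{i'=1}^sq_{i'}\,\#\{0\le l\le n':\ l\equiv N\ (\mathrm{mod}\ q_{i'}),\ l\equiv n-k\ (\mathrm{mod}\ q_i)\}.$$
For $i'=i$, the count is zero unless $k\equiv n-N\pmod{q_i}$, in which case it is within $1$ of $n'/q_i$. For $i'\ne i$, it is at most $N/(q_iq_{i'})+1$, by the Chinese remainder theorem. So this entry differs from the corresponding entry of $\frac{n'}{2N}R^{n-N}v$ by at most
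$$\frac1{2\sqrt s}\Big(\frac{2s^2m}N+\frac s{q_i}\Big)\le\frac{\sqrt s}{q_i}.$$
Consequently, $\|z_n-\frac{n'}{2N}R^{n-N}v\|\le s/\sqrt m\le0.01$. Put $\tau_n=(1-\|z_n\|^2)^{1/2}$. With (2.11), we obtain
$$\tau_n\ge0.86,\qquad\langle z_N,v\rangle\ge0.49,\qquad\langle z_n,v\rangle\le0.14\quad(0\le n\le L,\ n\ne N). \tag{2.13}$$

Set $z_{-1}=0$ and $\tau_{-1}=1$. For $0\le n\le N$ we have $z_n=Rz_{n-1}+c_nv$. So the unit vectors $(\tau_{n-1},Rz_{n-1})$ and $(\tau_n,z_n)$ differ by a rotation $Q_n$ of $\Pi_j$, through some angle $\theta_n\ge0$. Along the corresponding arc, $d\sigma/d\theta=t\ge0.86$, and hence $\theta_n\le2c_n$. For $N<n<L$, put $Q_n=I$ and $\theta_n=0$.

Choose $r_n$ so that $\arctan r_n\eta-\arctan\eta=\theta_n$. Then
$$0\le r_n-1\le2\theta_n/\eta\le4s^2m^2N^{-1/2}\le1. \tag{2.14}$$

Start the $j$th block at $(1,0)$, and apply $S_0Q_n$ for $n=0,\dots,L-1$, with no input from block $j-1$ or from $o_{j-1}$. For $n<N$, (2.13) gives $(\tau_n,z_n)\in K_j$. Thus the block at time $n\le N$ is $\rho^n(\tau_{n-1},Rz_{n-1})$.

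At time $N$, the distance from $(\tau_N,z_N)$ to $K_j$ is
$$d_*=\frac{4\langle z_N,v\rangle-\tau_N}{\sqrt{17}}\in[\tfrac15,1].$$
So the block emits the constant function $c=\rho^Nd_*\in[\frac1{10},1]$. For $N<n\le L$, the block is
$$\rho^n\Big(\tau_N+\tfrac{d_*}{\sqrt{17}},\ z_n-\tfrac{4d_*}{\sqrt{17}}R^{n-N}v\Big).$$
It lies in $K_j$ by (2.11) and (2.13), so there is no further emission.

*Step 5. An approximate orbit.* Let $w^{(j)}$ be the point with $t_j=1$, $g_j\equiv1$ and all other components zero. For $j\ge2$ we join $w^{(j)}$ to $w^{(j+1)}$ in two parts, counting time from the start of each part. All implied constants below are absolute.

In the first part, $0\le n\le L$, we use the step sizes of Step 4. The point $w_n$ has the following components, and all others are zero.

- The $j$th block is as in Step 4, and $g_j\equiv1$.
- For $i<j$, $g_i=c\,\mathbf 1_{(0,\lambda_i)}$. The levels $\lambda_i$ vanish for $n\le N$ and equal $(1,0,\dots,0)$ at $n=N+1$. After that, each bucket $i$ passes the amount $\min\{\lambda_i,\delta_i\}$ to bucket $i+1$ at every iteration. What leaves bucket $j-1$ is removed.
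- The store $t_{j+1}\in[0,1]$ is determined by $\|w_n\|^2=2$.

Since $\sum_{i<j}\lambda_i\le1$, no bucket $i<j$ overflows. Hence $S_0Q_nw_n$ agrees with $w_{n+1}$ in all blocks up to $j$ and in all buckets before $j$. It can differ only in $g_j$, $g_{j+1}$, $t_{j+2}$ and $t_{j+1}$.

Because $c\le1$, the first two of these differences have norm at most $\sqrt{\delta_j}$. The third is at most $N_{j+1}^{-1/2}$. Both points have norm $\sqrt2$, so the fourth is at most $(2\delta_j+N_{j+1}^{-1})^{1/2}$. Also, (2.12) gives $\|QJ_{r_n}w_n-Q_nw_n\|=O(\eta_j^2+\eta_{j+1})$. Therefore
$$\sum_{n<L}\|U_{r_n}w_n-w_{n+1}\|=O\big(L_j(\eta_j^2+\sqrt{\delta_j}+N_{j+1}^{-1/2})\big)=O(2^{-j}).$$

The buckets $i<j$ are empty at time $L$, because they drain within $\sum_{i<j}1/\delta_i\le m_j$ iterations. The $j$th block then has norm at most $\rho^L\le e^{-m/2}$. At the cost of a further error $O(2^{-j})$, we replace $w_L$ by the point with $t_{j+1}=1$, $g_j\equiv1$ and all other components zero.

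In the second part, $0\le n\le1/\delta_j$, we use the step size $1$. The nonzero components of $w_n$ are
$$t_{j+1}=1,\qquad g_j=\mathbf 1_{(0,1-n\delta_j)},\qquad g_{j+1}=\mathbf 1_{(0,n\delta_j)}.$$
No overflow occurs. Each iteration has error $O(\eta_{j+1}+\sqrt{\delta_{j+1}}+N_{j+1}^{-1/2})=O(1/m_{j+1})$, so the total error is $O(2^{-j})$. This part ends at $w^{(j+1)}$.

*Step 6. Proof of* (ii) *and* (iii). Concatenate these paths for $j\ge j_0$, where $j_0\ge2$ is so large that
$$\sum_n\|w_{n+1}-U_{r_n}w_n\|<\tfrac1{40}.$$
Fix $p>2$. By (2.14) and $4s^2\le m$, the $j$th path contributes at most
$$2N(m^3N^{-1/2})^p=2m^{3p-(j+5)(p/2-1)}$$
to $\sum|r_n-1|^p$. This is at most $2/m_j$ for large $j$, so the series converges.

Let $u$ be the unit vector with $g_1\equiv1$. On each path, $\langle u,w_n\rangle$ equals $0$ at the start and is at least $\frac1{10}$ at time $N+1$. The exact orbit that starts at $w^{(j_0)}$ stays within $\frac1{40}$ of $\{w_n\}$. This proves (ii).

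Take $f\equiv u$, and take $\{\alpha_n\}$ from Lemma 1.5. Then $x_n\not\to0$ in norm. Suppose that $\{x_n\}$ converges weakly. Since $r_n\to1$, we have $x_{n+1}-U_1x_n\to0$, so the weak limit is $0$ by Lemma 1.2. But then (2.2) and Lemma 1.3 give $x_n\to0$ in norm, a contradiction. This proves (iii). □

Combining the two theorems with Corollary 2.2 gives the threshold.

**Corollary 2.4** *Let $p>0$. The condition $\sum|r_{n+1}-r_n|^p<\infty$ ensures that* (1.1) *converges strongly to $\bar x$, for all data satisfying* (W) *and all controls satisfying* (a)-(c), *if and only if $p\le2$. The same holds for the weak convergence of* (2.10).

The counterexample has to be infinite-dimensional.

**Proposition 2.5** *If $\dim H<\infty$, then Theorem 2.1 holds without* (2.1).

*Proof* Use the notation and Step 1 of the proof of Theorem 2.1, and put $\Delta(x)=\mathrm{dist}(x,\Omega)^2$. By (2.3), $\Delta(x_{n+1})\le\Delta(x_n)+K\alpha_n$. Lemma 1.4 and (2.4) therefore give
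$$\mathbf E\,\Delta(x_n)=\mathbf E\,\Delta(x_{n+m})=\mathbf E\,\Delta(U_a^mx_n)\quad\text{for all }m.$$
By Corollary 2.2, applied with the constant step size $a$, the functions $\Delta(U_a^mx)$ decrease to zero as $m\to\infty$. By Dini's theorem, the convergence is uniform on bounded subsets of $C$. Hence $\mathbf E\,\Delta(x_n)=0$, and convexity of $\Delta$ gives $\omega_0\in\Omega$. □

**Remark 2.6** We compare these results with [5].

(i) Under (W), Theorem 2.1 removes the restriction $\liminf\beta_n>0$ from [5, Theorem 2.1], and it replaces bounded variation by quadratic variation. The step sizes need not converge: $r_n=\alpha(1+\frac12\sin n^{1/3})$ is admissible. The proof uses only $\{r_{n+1}-r_n\}\in\mathcal L^2$, so $|r_{n+1}-r_n|=O(\sqrt{\alpha_n})$ also suffices.

(ii) By Theorem 2.3, the removal of all variation conditions in [5, Theorem 2.4] does not extend to general $S$. This is so even if $r_n$ converges and the scheme works for every constant step size.

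(iii) The weights in Theorem 2.3(iii) are concentrated on a sparse set of indices. We do not claim failure for a prescribed regular sequence such as $\alpha_n=1/(n+1)$.

## 3 Applications

We now specialize to equilibrium problems, variational inequalities and convex minimization.

Let $G:C\times C\to\mathbb R$ vanish on the diagonal and satisfy $G(x,y)+G(y,x)\le0$. Suppose that $G$ is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. Put $EP(G)=\{x\in C:G(x,y)\ge0\ \forall y\in C\}$. By [19], there is a maximal monotone operator $B_G$ with domain in $C$ and zero set $EP(G)$. Its resolvent $J_rx$ is the unique $z\in C$ such that
$$G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

**Theorem 3.1** *Assume* (a), (b), (c) *and* (2.1). *In each of the following cases, if $\Omega\neq\emptyset$ and* (W) *holds, then* (1.1) *converges strongly to $\bar x$.*

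(i) *$U_r=S(I+rB_G)^{-1}$ and $\Omega=F(S)\cap EP(G)$.*

(ii) *$U_r=S\,\mathrm{Proj}_C(I-rA)$, and $\Omega$ is the set of $x\in F(S)$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.*

*In case* (i), *the exponent in* (2.1) *cannot be increased.*

*Proof* Apply Theorem 2.1 with $A=0$ and $B=B_G$ in case (i), and with $B$ the normal cone operator of $C$ in case (ii). The operator $B$ of Theorem 2.3 equals $B_G$ for $G(x,y)=\langle Bx,y-x\rangle$. □

For convex minimization, the resonance used in Theorem 2.3 cannot occur.

**Theorem 3.2** *Let $C=H$. Let $W:H\to\mathbb R$ be convex with a $\frac1\alpha$-Lipschitz gradient, and let $M:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Put $A=\nabla W$ and $B=\partial M$. Suppose that $\Omega=F(S)\cap\operatorname{argmin}(W+M)$ is nonempty and that* (W) *holds. Then* (a), (b) *and* (c) *alone imply that* (1.1) *converges strongly to $\bar x$.*

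*Proof* The mapping $A$ is $\alpha$-inverse-strongly monotone by [20], and it suffices to verify (2.5). Put
$$\Phi=W+M,\qquad z_n=T_{(n)}x_n,\qquad g_n=x_n-z_n,\qquad\varphi_n=\Phi(z_n)-\min\Phi.$$
The descent lemma, convexity and $r_n<2\alpha$ give
$$r_n\big(\Phi(z_n)-\Phi(y)\big)\le\langle g_n,z_n-y\rangle+\|g_n\|^2,\quad y\in H.$$

Take $y=q\in\Omega$. Since $2\langle g_n,z_n-q\rangle\le e_n(q)$, Step 1 of the proof of Theorem 2.1 shows that $\{\varphi_n\}$ and $\{\|g_n\|^2\}$ lie in $\mathcal L$.

Taking $y=z_k$ gives $\langle g_n,z_n-z_k\rangle\ge-b\varphi_k-\|g_n\|^2$. Adding the same inequality with $n$ and $k$ exchanged, we obtain
$$\begin{aligned}\|z_n-z_k\|^2&\le\|x_n-x_k\|^2-2\langle g_n-g_k,z_n-z_k\rangle\\&\le\|x_n-x_k\|^2+2b(\varphi_n+\varphi_k)+2\|g_n\|^2+2\|g_k\|^2.\end{aligned}$$
Since $S$ is nonexpansive, the case $k=n+\ell$ gives (2.5). □

## 4 Conclusions

We have determined, on the scale of $p$-variation, how much the step sizes of the viscosity splitting algorithm may vary when the relaxation is allowed to vanish. Under (W) and (a)-(c), finite quadratic variation guarantees strong convergence, and no larger exponent does. Under the same hypotheses, no variation condition is needed in finite dimensions or for convex minimization.
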